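\documentclass[final,1p,times]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\New}{\operatorname{New}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\journal{ }

\begin{document}

\begin{frontmatter}

\title{Copositivity of 3-dimensional symmetric tensors and sums of squares after a power substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a real symmetric tensor of dimension 3 and arbitrary order is copositive if and only if its form becomes a sum of squares of polynomials after the substitution $x_i\mapsto x_i^d$ for some even $d$, which depends on the tensor. No multiplier is used, and nothing is assumed about the zeros of the form. Equivalently, every polynomial in two variables that is nonnegative on the positive quadrant is a sum of squares of polynomials in roots of the variables. For $m\geq2$, this criterion is valid for all symmetric tensors of order $m$ and dimension $n$ exactly when $n\leq3$ or $(m,n)=(2,4)$; the new counterexample is a cubic in four variables. Odd exponents $d$ do not suffice, even for positive semi-definite ternary forms. As an application, the infimum of any bivariate polynomial that is bounded below on the quadrant is reached at a finite level of a hierarchy of semidefinite programs.
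\end{abstract}

\end{frontmatter}

\section{Introduction}

The vacuum stability of a scalar potential with a few fields leads to the question whether a form in a few variables is nonnegative on the nonnegative orthant \cite{Kan}. In the language of Qi \cite{Qi}, this is the copositivity of a symmetric tensor.

\begin{definition}
Let $\T=(t_{i_1\cdots i_m})$ be a real $m$th order $n$-dimensional symmetric tensor, and let $\T x^m=\sum t_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$ and $x^{[d]}=(x_1^d,\dots,x_n^d)$. We say that
\begin{itemize}
\item[(i)] $\T$ is {\bf copositive} if $\T x^m\geq0$ on $\R^n_+$;
\item[(ii)] $\T$ is {\bf strictly copositive} if $\T x^m>0$ on $\R^n_+\setminus\{0\}$;
\item[(iii)] $\T$ has a {\bf power certificate} if, for some even $d>0$, the form $\T(x^{[d]})^m$ is a sum of squares of real polynomials.
\end{itemize}
\end{definition}

A tensor with a power certificate is obviously copositive. We are concerned with the converse.

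Explicit conditions for copositivity in dimension 3 are known for special classes. Song-Liu \cite{SL} studied 4th order 3-dimensional tensors with entries $\pm1$, in analogy with Baston's theorem on matrices \cite{Bas}, and further classes were treated by Sheng-Song \cite{SS} and Li-Song \cite{LS}. Qi-Song-Zhang \cite{QSZ} gave a test for 3-dimensional tensors that requires solving polynomial equations. Song and Liu point out that an analytic criterion is lacking for a general 3-dimensional tensor of order $m>2$. Here we look for a criterion in the form of an identity which makes the copositivity evident.

For matrices, it is known when power certificates provide such a criterion.

\begin{theorem}[Diananda \cite{Dia}; Powers-Reznick \cite{PR}]\label{thm:11}
Every copositive matrix of size at most $4$ has a power certificate with $d=2$. The Horn form
$$(x_1+\cdots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)$$
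is copositive and has no power certificate.
\end{theorem}

A proof of the second statement may also be found in \cite[Example 3.4]{BKT}. For higher orders, $d=2$ already fails for ternary cubics, as the forms of Motzkin, Robinson and Choi-Lam show \cite{CL}. The classical remedy is a multiplier. Hilbert \cite{Hil} proved that nonnegative ternary forms are sums of squares of rational functions, and Scheiderer showed that the multiplier can be prescribed.

\begin{theorem}[Scheiderer \cite{Sch06}]\label{thm:12}
If a ternary form $F$ is nonnegative on $\R^3$, then $(x_1^2+x_2^2+x_3^2)^NF$ is a sum of squares for some $N$.
\end{theorem}

Reznick \cite{Rez} discovered that a power substitution can take the place of the multiplier for the forms derived from the arithmetic-geometric inequality. See also \cite{PR}, and Wang \cite{Wang} for sums of nonnegative circuit polynomials. More recently, power substitutions turned out to govern all semidefinite descriptions of cones of nonnegative polynomials with given support.

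\begin{theorem}[Bodirsky-Kummer-Thom \cite{BKT}]\label{thm:13}
The nonnegative polynomials with support in a finite set $S\subset\mathbb{Z}^n_{\geq0}$ form a spectrahedral shadow if and only if there is one $d$ such that $p(x^{[d]})$ is a sum of squares for all of them.
\end{theorem}

This theorem concerns an exponent common to a whole cone. Such an exponent does not exist for copositive ternary forms of a degree $m\geq6$, since they do not form a spectrahedral shadow \cite{Sch18}. This leaves the question whether each copositive tensor has a power certificate of its own. As far as we know, it has not been answered in dimensions 3 and 4 for general order.

We answer it for all orders and dimensions. Our main result is that \emph{a 3-dimensional symmetric tensor of any order is copositive if and only if it has a power certificate} (Theorems \ref{thm:main} and \ref{thm:tensor}). Next, we exhibit a copositive cubic in four variables without a power certificate. It follows that, for $m\geq2$, the criterion is valid exactly when $n\leq3$ or $(m,n)=(2,4)$ (Theorem \ref{thm:class}). Finally, we obtain the finite convergence of a semidefinite hierarchy (Corollary \ref{cor:opt}) and show that odd exponents are not enough (Theorem \ref{thm:odd}). The proof gives no bound for $d$.

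The difficulty lies in the zeros, above all those on the boundary of the toric compactification of the quadrant. There, the available squares cannot interpolate arbitrary jets, however large $d$ is. We therefore pass a binomial curve through each zero and construct the squares along these whole curves. What remains is a square times a strictly positive function. Two tools are borrowed from earlier work on sums of squares. Factorization over the ring of power series is used as in \cite{CDLR} and in Marshall's theorem on the strip \cite{Mar}. The final correction by an approximation argument is modelled on Scheiderer's local-global principle \cite{Sch03}.

\section{Sums of squares of Puiseux polynomials}

A \emph{Puiseux polynomial} is a finite sum $p=\sum c_ax^a$ with $c_a\in\R$ and $a\in\Q^n$, regarded as a function on the open orthant $\R^n_{++}$. These functions form a ring $A$, and $\Sigma$ denotes the set of sums of squares in $A$. Every monomial $x^a$ is the square of a unit. We write $\New(p)$ for the convex hull of the exponents of $p$, and $A(K)$ for the space of those $p$ whose exponents lie in the set $K$.

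\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(1)] $\New(pq)=\New(p)+\New(q)$. If $0\leq p\leq q$, then $\New(p)\subset\New(q)$.
\item[(2)] A polynomial $f$ lies in $\Sigma$ if and only if $f(x^{[d]})$ is a sum of squares of polynomials for some even $d$.
\item[(3)] If $f\geq0$ and $\dim\New(f)\leq1$, then $f\in\Sigma$.
\item[(4)] If $\Omega\subset\R^n$ is open and nonempty, then any finite jets at finitely many points of $\R^n_{++}$ are interpolated by an element of $A(\Omega)$.
\end{itemize}
\end{lemma}

\pf (1) The first statement is standard. If $\New(p)\not\subset\New(q)$, a generic linear functional separating a vertex of $\New(p)$ from $\New(q)$ gives a ray in logarithmic coordinates on which $|p|$ eventually exceeds $q$.

(2) If $f=\sum g_i^2$, then $\New(g_i)\subset\frac12\New(f)$ by (1). So all exponents are nonnegative, and we take for $d$ an even common denominator. The converse is clear.

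(3) Here $f=x^bq(x^{2a})$ for suitable $a,b$ and a univariate polynomial $q$ such that $q(t^2)\geq0$ on $\R$. Such a polynomial in $t$ is a sum of two squares.

(4) Fix $a\in\Omega\cap\Q^n$ and a degree. For small rational $\delta>0$, the space $A(\Omega)$ contains $x^aq(x^{[\delta]})$ for all polynomials $q$ of that degree. Now use polynomial interpolation. \eop

For a rational polytope $K$ we put
$$\sigma_K=\sum_{v\text{ a vertex of }K}x^v.$$
For $p\in A(K)$ and a face $F$ of $K$, let $p_F$ be the sum of the terms of $p$ with exponents in $F$. The relative interior of $F$ is denoted by $\ri F$.

Let $K$ be full-dimensional. We use the nonnegative part $X$ of the toric variety of $K$ \cite[Sections 4.1--4.2]{Ful}. It is a compact metrizable space that depends only on the normal fan of $K$. It is the disjoint union of strata $O_F$, one for each nonempty face $F$, and $O_K=\R^n_{++}$ is dense. In logarithmic coordinates, $O_F$ is the dual of the direction space of $F$. For $p\in A(K)$, the function $p/\sigma_K$ extends continuously to $X$ and equals $p_F/\sigma_F$ on $O_F$. We say that $p\in A(K)$ is \emph{positive on $X$} if this extension is positive everywhere.

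Only two cases are needed. If $K$ is an interval, then $X=[0,\infty]$. If $K$ is a polygon, and monomial coordinates $y,z$ are chosen so that an edge $E$ consists of the points of $K$ with the least exponent of $z$, then $\R^2_{++}\cup O_E=\{y>0,\ z\geq0\}$ is an open subset of $X$.

\begin{lemma}\label{lem:dense}
The functions $p/\sigma_K$, $p\in A(K)$, are uniformly dense in the continuous real functions on $X$.
\end{lemma}

\pf Otherwise they are annihilated by a nonzero finite signed measure $\mu$ on $X$. Let $F$ be a maximal face with $\mu|_{O_F}\neq0$. For rational $a\in\ri F$, the function $x^a/\sigma_K$ vanishes on $O_G$ unless $G\supset F$. Hence $\int_{O_F}x^a/\sigma_F\,d\mu=0$. Since $0\leq x^a/\sigma_F\leq1$, this extends to all $a\in\ri F$. Uniqueness of the Laplace transform gives $\mu|_{O_F}=0$, a contradiction. \eop

We need the following classical theorem.

\begin{theorem}[Widder \cite{Wid}, Devinatz \cite{Dev}; see Shucker \cite{Shu}]\label{thm:widder}
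Let $k$ be a continuous real function on an open convex set $\Omega\subset\R^r$. Suppose that the matrix $\big(k(\frac{a_i+a_j}{2})\big)_{i,j}$ is positive semi-definite for all $a_1,\dots,a_q\in\Omega$. Then $k(a)=\int e^{\langle a,s\rangle}d\mu(s)$ on $\Omega$ for a positive measure $\mu$ on $\R^r$.
\end{theorem}

It settles the case without zeros. The corresponding representation of functionals defined on the whole ring $A$ appears in \cite[Proposition 3.6]{BKT}.

\begin{lemma}\label{lem:strict}
If $f\in A(K)$ is positive on $X$, then $f\in\Sigma$.
\end{lemma}

\pf By the arithmetic-geometric inequality and Lemma \ref{lem:basic}(3),
\begin{equation}\label{eq:amgm}
\lambda x^a+(1-\lambda)x^b-x^{\lambda a+(1-\lambda)b}\in\Sigma\qquad(a,b\in\Q^n,\ \lambda\in[0,1]\cap\Q).
\end{equation}
Iterating this, we get $\sigma_K-x^a\in\Sigma$ for all rational $a\in K$. So $\sigma_K$ is an algebraic interior point of the cone $\Sigma\cap A(K)$. If $f\notin\Sigma$, the separation theorem gives a linear functional $\LL$ on $A(K)$ that is nonnegative on this cone and satisfies $\LL(\sigma_K)=1$ and $\LL(f)\leq0$. We obtain a contradiction by showing that every functional $\LL$ that is nonnegative on $\Sigma\cap A(K)$ has the form $\LL(p)=\int_Xp/\sigma_K\,d\mu$ with $\mu\geq0$.

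Suppose that $F$ is a face such that $\LL$ vanishes on $A(\ri G)$ for all faces $G\supsetneq F$. The function $k(a)=\LL(x^a)$ is bounded on the rational points of $K$, and it is convex by \eqref{eq:amgm}. So it extends continuously to $\ri F$. Theorem \ref{thm:widder} gives a positive measure $\mu_F$ on $O_F$ with
$$k(a)=\int x^a/\sigma_F\,d\mu_F\qquad(a\in\ri F).$$
If $F$ is a vertex, $\mu_F$ is simply a point mass. Letting $a$ tend to the vertices of $F$, we see from Fatou's lemma that $\mu_F$ is finite. Put $\LL_F(p)=\int p_F/\sigma_F\,d\mu_F$.

Let $g\in A(\frac12K)$ and $h\in A(\frac12\ri F)$. Every exponent of $gh$ or $h^2$ lies in the relative interior of a face containing $F$. Thus $\LL-\LL_F$ vanishes on both, and
$$(\LL-\LL_F)(g^2)=(\LL-\LL_F)((g-h)^2)\geq-\LL_F((g-h)^2).$$
Take for $h$ the result of moving the exponents of $g_{F/2}$ slightly into $\frac12\ri F$. The right side then tends to $0$ by dominated convergence. Hence $\LL-\LL_F$ is again nonnegative on $\Sigma\cap A(K)$. It vanishes on $A(\ri F)$ and agrees with $\LL$ on the monomials outside $F$. We apply this step to all faces in order of decreasing dimension, and obtain the required measure $\mu=\sum_F\mu_F$. \eop

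\section{Copositivity of $m$th order 3-dimensional symmetric tensors}

In Sections \ref{sec:one}--\ref{sec:main}, $A$ is the ring of Puiseux polynomials in two variables, and $A_\CC=A\otimes\CC$.

\subsection{Sums of squares along one binomial curve}\label{sec:one}

A \emph{binomial curve} is a set $C=\{x\in\R^2_{++}:x^a=r\}$ with $a\in\Q^2\setminus\{0\}$ and $r>0$. Complete $a$ to a basis $a,b$ of $\Q^2$ and put
$$y=x^a/r,\qquad z=x^b,\qquad u=y-1,$$
so that $C=\{u=0\}$. Each monomial is a positive multiple of some $y^sz^t$. We use $(s,t)$ as coordinates for exponents, and call $t$ the \emph{height}.

Let $\R\{u\}$ and $\CC\{u\}$ be the rings of convergent power series. Let $B\supset A_\CC$ be the ring of finite sums
$$p=\sum_{t\in\Q}p_t(u)z^t,\qquad p_t\in\CC\{u\}.$$
Its elements are complex valued functions on a \emph{strip} $\{-\varepsilon\leq u\leq\varepsilon,\ z>0\}$, where $\varepsilon>0$ may be decreased at will. Those with all heights in $[0,h]$ form the space $B[0,h]$. A \emph{germ} at a point $\xi\in\R^2_{++}$ means a complex valued real analytic germ, and $\mm_\xi$ is the ideal of germs vanishing at $\xi$.

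The first part of the next lemma is essentially known \cite{CDLR,Mar}.

\begin{lemma}\label{lem:factor}
\begin{itemize}
\item[(1)] If $f\in B[0,2h]$ is real and nonnegative on a strip, then $f=|\theta|^2$ for some $\theta\in B[0,h]$. In particular, $f_0=|\theta_0|^2$ and $f_{2h}=|\theta_h|^2$.
\item[(2)] Let $\theta\in B[0,h]$, and suppose that $\theta(0,z)$ has at least two terms. Then $\theta=\varphi\nu$, where $\nu\in B[0,\ell]$ with $\ell>0$ and $\nu_0(0)\nu_\ell(0)\neq0$, and where $\varphi\in B[0,h-\ell]$ and $\varphi(0,z)$ has exactly one term.
\end{itemize}
\end{lemma}

\pf (1) Assume $f\neq0$. For a suitable root $\zeta$ of $z$, the function $f$ is an even polynomial in $\zeta$, so it is nonnegative for all real $\zeta$. Let $\mathbb{K}$ be the fraction field of $\R\{u\}$, and let $\pi$ be a monic irreducible factor of $f$ in $\mathbb{K}[\zeta]$. By the Newton-Puiseux theorem, the field $\mathbb{K}[\zeta]/(\pi)$ either contains $\sqrt{-1}$ or has the form $\mathbb{K}((\pm u)^{1/e})$. In the first case $\pi$ is the product of two conjugate polynomials. In the second case, for all small $u$ of one sign, $\pi$ has a simple real root which is not a root of the other factors. Then $\pi$ has even multiplicity in $f$.

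Thus $f=c|\theta|^2$ with $c\in\mathbb{K}$ and with $\theta\in\CC\{u\}[\zeta]$ not divisible by $u$. It follows that $c$ is a nonnegative element of $\R\{u\}$, hence a square, and we absorb it in $\theta$. The statements on heights hold because $B$ is a domain.

(2) Write $\theta$ as a polynomial in a root $\zeta$ of $z$. Modulo $u$ it is the product of a term $c\zeta^j$ and a monic polynomial of positive degree with nonzero constant term. Hensel's lemma over $\CC\{u\}$ lifts this factorization, with a monic second factor. \eop

Call $\nu\in B[0,\ell]$ \emph{regular} if $\ell>0$, $\nu_0(0)\nu_\ell(0)\neq0$, and $\nu(0,z)\neq0$ for all $z>0$. In this case, for every $w\in B[0,\ell]$, the quotient $w/\nu$ is continuous on $[-\varepsilon,\varepsilon]\times[0,\infty]$ for small $\varepsilon$. Its values at $z=0$ and $z=\infty$ are $w_0/\nu_0$ and $w_\ell/\nu_\ell$. We now interpolate by such quotients under a convex constraint.

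\begin{lemma}\label{lem:convex}
Let $\nu\in B[0,\ell]$ be regular. Let $\rho(u,\omega)$ be a real polynomial in $u$, $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$ that is convex in $\omega\in\CC$, with $\rho(0,\omega_*)<0$ for some $\omega_*$. Let $S\subset C$ be finite. Suppose that germs $\omega_\xi$ at the points $\xi\in S$ and series $\omega_-,\omega_+\in\CC\{u\}$ are given, and that $\rho(u,\omega_\xi)=\rho(u,\omega_\pm)=0$ identically. Then for every even $M>0$ there is $w\in B[0,\ell]$ such that $\omega=w/\nu$ satisfies
\begin{equation}\label{eq:interp}
\omega\equiv\omega_\xi\bmod\mm_\xi^M\quad(\xi\in S),\qquad \omega(u,0)=\omega_-,\qquad\omega(u,\infty)=\omega_+,
\end{equation}
and $\rho(u,\omega)\leq cu^M$ on a strip, for some constant $c>0$.
\end{lemma}

\pf We first choose $w^0\in B[0,\ell]$ such that $\omega^0=w^0/\nu$ satisfies \eqref{eq:interp}. Its coefficients at heights $0$ and $\ell$ are prescribed. The congruences are then achieved with heights in $(0,\ell)$, by applying Lemma \ref{lem:basic}(4) to each power of $u$ below $u^M$.

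Let $z_\xi$ be the $z$-coordinate of $\xi$, and put $q=M|S|+2$. Take a rational $\delta>0$ such that $q\delta<\ell$ and all heights of $w^0$ and $\nu$ other than $0$ and $\ell$ lie in $[\delta,\ell-\delta]$. Put
$$e(z)=z^\delta\prod_{\xi\in S}(z^\delta-z_\xi^\delta)^M,\qquad \hat e(z)=\frac{e(z)}{(1+z^\delta)^q}.$$
The function $\hat e$ is continuous and nonnegative on $[0,\infty]$. Its only zeros are $0$, $\infty$ and the $z_\xi$, near which it is comparable to $z^\delta$, $z^{-\delta}$ and $(z-z_\xi)^M$, respectively. Consequently there are $c,c_1>0$ such that, on a strip,
$$\rho(u,\omega^0)\leq c(\hat e+u^M),\qquad\rho(u,\omega_*)\leq-c_1.$$
Let $\lambda=\min\{1,(c+1)\hat e/c_1\}$ and
$$\omega^1=(1-\lambda)\omega^0+\lambda\omega_*=\omega^0+\hat e\kappa.$$
The function $\kappa$ defined in this way is continuous on $[-\varepsilon,\varepsilon]\times[0,\infty]$. By convexity,
$$\rho(u,\omega^1)\leq(1-\lambda)c(\hat e+u^M)-\lambda c_1\leq cu^M-c_2\hat e$$
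for some $c_2>0$, as one sees by treating $\lambda<1$ and $\lambda=1$ separately.

Let $\eta>0$. By Lemma \ref{lem:dense} for the interval $[0,\ell-q\delta]$, there is a complex Puiseux polynomial $\tilde w(z)$ with exponents in this interval such that $\tilde\kappa=\tilde w(1+z^\delta)^q/\nu$ differs from $\kappa$ by less than $\eta$ on $\{0\}\times[0,\infty]$. By compactness this remains true on a thinner strip. Put $w=w^0+e\tilde w$. The heights of $e\tilde w$ lie in $[\delta,\ell-\delta]$, and $e\in\mm_\xi^M$, so \eqref{eq:interp} still holds. Moreover, $|\omega-\omega^1|\leq\eta\hat e$. Since $\rho$ is Lipschitz on bounded sets, $\rho(u,\omega)\leq cu^M$ when $\eta$ is small. \eop

The next lemma writes $f$ as a sum of squares to high order along $C$, with prescribed behaviour at the places where $C$ may meet other curves.

\begin{lemma}\label{lem:curve}
Let $f\in B[0,2h]$ be real and nonnegative on a strip, with $f(0,z)\not\equiv0$. Let $S\subset C$ be a finite set containing the zeros of $f$ on $C$. For $\xi\in S$ let $\psi_\xi$ be a germ with $|\psi_\xi|^2=f$, where $\psi_\xi=\sqrt f$ if $f(\xi)>0$. Then for every integer $M>0$ there are $\gamma,\beta\in B[0,h]$ such that
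\begin{itemize}
\item[(i)] $|\gamma|^2+|\beta|^2\equiv f\bmod u^M$;
\item[(ii)] $\gamma\equiv\psi_\xi$ and $\beta\equiv0\bmod\mm_\xi^M$ for $\xi\in S$;
\item[(iii)] if $t\in\{0,h\}$ and $f_{2t}(0)\neq0$, then $\gamma_t=\sqrt{f_{2t}}$ and $\beta_t\equiv0\bmod u^M$.
\end{itemize}
\end{lemma}

\pf It is enough to find $\gamma\in B[0,h]$ that has the coefficients required in (iii) and satisfies
\begin{equation}\label{eq:gamma}
\gamma\equiv\psi_\xi\bmod\mm_\xi^{2M}\quad(\xi\in S),\qquad|\gamma|^2\leq(1+cu^{2M})f\quad\text{on a strip}.
\end{equation}
Indeed, Lemma \ref{lem:factor}(1) then gives $\beta\in B[0,h]$ with $(1+cu^{2M})f-|\gamma|^2=|\beta|^2$, which implies (i). We have $|\beta|^2\in\mm_\xi^{2M}$, and so $\beta\in\mm_\xi^M$. For $t$ as in (iii), we have $|\beta_t|^2=cu^{2M}f_{2t}$.

Write $f=|\theta|^2$ with $\theta\in B[0,h]$. There are two cases.

\medskip
\emph{Case 1: $\theta(0,z)$ has at least two terms.} Factor $\theta=\varphi^0\nu^0$ by Lemma \ref{lem:factor}(2), with $\nu^0\in B[0,\ell_0]$. We first remove the zeros of $\nu^0$ on $C$ by factors of small degree.

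Let $\zeta=z^\delta$, where $\delta>0$ is rational and $\nu^0$ is a polynomial in $\zeta$. At a zero $\xi$ of $f$ on $C$, the Weierstrass preparation theorem writes $\psi_\xi$ as a unit times a monic polynomial $\pi_\xi\in\CC\{u\}[\zeta]$ with $\pi_\xi\equiv(\zeta-z_\xi^\delta)^{\mu_\xi}\bmod u$. Here $\mu_\xi$ is the order of $\psi_\xi|_C$ at $\xi$, which does not depend on $\delta$. We choose $\delta$ so small that $\ell=\ell_0-\delta\sum\mu_\xi>0$.

The distinguished polynomial $|\pi_\xi|^2$ divides $|\nu^0|^2$ as a germ, with a unit as quotient. By uniqueness in Weierstrass division, it also divides it in $\R\{u\}[\zeta]$. Hence
$$|\nu^0|^2=f^*\prod_\xi|\pi_\xi|^2,$$
where $f^*\in B[0,2\ell]$ is nonnegative on a strip, is positive on $C$, and has units as coefficients at heights $0$ and $2\ell$. By Lemma \ref{lem:factor}(1), $f^*=|\nu|^2$ with a regular $\nu\in B[0,\ell]$. Put $\varphi=\varphi^0\prod\pi_\xi\in B[0,h-\ell]$. Then $f=|\varphi\nu|^2$, and $\omega_\xi=\psi_\xi/(\varphi\nu)$ is a germ of modulus one at each $\xi\in S$.

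Put $\omega_-=\sqrt{f_0}/(\varphi\nu)_0$ if $f_0(0)\neq0$, and $\omega_-=1$ otherwise. Define $\omega_+$ in the same way from $f_{2h}$ and $(\varphi\nu)_h$. Apply Lemma \ref{lem:convex} with $\rho=|\omega|^2-1$ and with $2M$ in place of $M$. Then $\gamma=\varphi w=\varphi\nu\omega$ has the required coefficients and satisfies \eqref{eq:gamma}.

\medskip
\emph{Case 2: $\theta(0,z)$ has a single term, of height $t_0$.} Now $f>0$ on $C$. Multiplying $\theta$ by a unit of $\CC\{u\}$ of modulus one, we may assume that $\theta_{t_0}$ is real and positive. Then $\alpha=\operatorname{Re}\theta$ is positive on $C$. A height $t$ as in (iii) must equal $t_0$, and then $\alpha_t=\sqrt{f_{2t}}$. If $\theta$ is real, we take $\gamma=\alpha$.

Otherwise $\theta=\alpha+iu^j\chi$, where $j\geq1$, $\chi\in B[0,h]$ is real, $\chi(0,z)\not\equiv0$ and $\chi_{t_0}=0$. With $\tau=u^{2j}$ we have
$$f=\alpha^2+\tau\chi^2.$$
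The restriction of $\alpha+i\chi$ to $C$ has at least two terms and no zero. So Lemma \ref{lem:factor}(2) gives $\alpha+i\chi=\varphi\nu$, with a regular $\nu\in B[0,\ell]$ and $\varphi\in B[0,h-\ell]$.

For $w\in B[0,\ell]$, write $\omega=w/\nu=\omega'+i\omega''$ with real $\omega',\omega''$, and put
$$\gamma=\alpha+\tau\operatorname{Re}(\varphi w)=(1+\tau\omega')\alpha-\tau\omega''\chi\ \in B[0,h].$$
The Cauchy-Schwarz inequality gives
$$\gamma^2\leq\big((1+\tau\omega')^2+\tau(\omega'')^2\big)f=(1+\tau\rho)f,\qquad\text{where }\rho=2\omega'+\tau(\omega')^2+(\omega'')^2.$$
This $\rho$ is convex in $\omega$, and $\rho(0,-1)<0$. At $\xi\in S$ we prescribe the germ
$$\omega_\xi=-\frac{\chi^2}{\sqrt f\,(\sqrt f+\alpha)}-i\frac{\chi}{\sqrt f}.$$
For $\omega=\omega_\xi$ we have $1+\tau\omega'=\alpha/\sqrt f$, and hence $\rho=0$ and $\gamma=\sqrt f$. We also prescribe $\omega_\pm=0$. Lemma \ref{lem:convex}, with $2M$ in place of $M$, now gives a $w$ for which \eqref{eq:gamma} holds. Since $w_0=w_\ell=0$, the coefficients of $\gamma$ at heights $0$ and $h$ are those of $\alpha$. This completes the proof. \eop

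\subsection{Sums of squares along several binomial curves}

We say that $p\in A_\CC$ \emph{vanishes to order $k$ along $C$} if $p\equiv0\bmod u^k$. This means that all its derivatives of order less than $k$ vanish on $C$. Let $Q$ be a rational polygon. The heights of its points fill an interval $I$. We call an endpoint of $I$ \emph{pointed} if only one point of $Q$ has this height.

\begin{lemma}\label{lem:extend}
Let $C,C_1,\dots,C_q$ be distinct binomial curves, and let $M\geq qk^2+k$. Let $p\in B$ have all its heights in $I$. Suppose that $p_t\equiv0\bmod u^k$ for each pointed endpoint $t$, and that $p\in\mm_\xi^M$ for all $\xi\in C\cap(C_1\cup\dots\cup C_q)$. Then there is $\tilde p\in A_\CC(Q)$ with $\tilde p\equiv p\bmod u^k$ that vanishes to order $k$ along $C_1,\dots,C_q$.
\end{lemma}

\pf We reduce all coefficients to $\Lambda=\CC[u]/(u^k)$, and we may assume that $p\neq0$ over $\Lambda$. Let $I'\subset I$ be the smallest interval containing the remaining heights of $p$. It contains no pointed endpoint. So the horizontal slices of $Q$ at heights in $I'$ have lengths bounded below by a positive number.

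Let $\zeta=z^\delta$, where $\delta>0$ is a small rational number such that $p\in\Lambda[\zeta,\zeta^{-1}]$. A curve $C_i$ that misses $C$ has an equation $y=y_i$ with $y_i\neq1$. We put $U_i=y^\delta-y_i^\delta$, which is a unit of $\Lambda$. A curve $C_i$ that meets $C$ has an equation $y^{c_i}z=z_i$ with $c_i\in\Q$. We put $U_i=y^{c_i\delta}\zeta-z_i^\delta$. Over $\Lambda$ this is a unit times $\zeta-z_i^\delta-n_i$ with $n_i^k=0$, so it divides $(\zeta-z_i^\delta)^k$.

Let $V=\prod_iU_i^k\in A$. The coefficients of $1,u,\dots,u^{k-1}$ in $p$ vanish to order at least $qk^2$ at each $z_i$. Therefore $p=Vp'$ for some $p'\in\Lambda[\zeta,\zeta^{-1}]$.

The heights of $V$ span an interval $[0,r\delta]$ with $r\leq qk$, and its two extreme coefficients are units of $\Lambda$. Hence $[t,t+r\delta]\subset I'$ for each height $t$ of $p'$. The set $\New(V)$ lies within distance $O(\delta)$ of the origin, and the endpoints of the slices of $Q$ are Lipschitz functions of the height. So, if $\delta$ was chosen small enough, then
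$$(s,t)+\New(V)\subset Q$$
whenever $t$ is a height of $p'$ and $(s,t)$ lies in the middle third of its slice. By Lemma \ref{lem:basic}(4), we can lift each coefficient $p'_t\in\Lambda$ to a Puiseux polynomial in $y$ with exponents $s$ in this middle third. This lifts $p'$ to some $\tilde p'\in A_\CC$, and we take $\tilde p=V\tilde p'$. \eop

\begin{theorem}\label{thm:curves}
Let $f\in A$ be nonnegative, with finitely many zeros in $\R^2_{++}$, and suppose that $Q=\frac12\New(f)$ has dimension two. Let $C_1,\dots,C_q$ be distinct binomial curves, and let $k\geq1$. Then there is $g\in A(Q)^4$ such that $f-|g|^2$ vanishes to order $k$ along every $C_j$.
\end{theorem}

\pf Let $S$ be the finite set consisting of the zeros of $f$ and the points lying on two or more of the curves. For each $\xi\in S$ fix a germ $\psi_\xi$ with $|\psi_\xi|^2=f$, taking $\psi_\xi=\sqrt f$ if $f(\xi)>0$. At a zero, such a germ is given by Lemma \ref{lem:factor}(1) for any binomial curve through $\xi$.

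Put $M=qk^2+k$. At a vertex $v$ of $\New(f)$, the coefficient $c_v$ of $f$ is positive. By Lemma \ref{lem:basic}(4), there is $\gamma^0\in A_\CC(Q)$ whose coefficient at each vertex $v/2$ is $\sqrt{c_v}$, and which satisfies $\gamma^0\equiv\psi_\xi\bmod\mm_\xi^M$ for all $\xi\in S$.

Fix $j$ and use the coordinates of $C_j$. After a shift of heights, Lemma \ref{lem:curve} applies to $f$ and $S\cap C_j$, and gives $\gamma^j$ and $\beta^j$. At a pointed endpoint $t$, the term $f_{2t}z^{2t}$ is a single monomial $c_vx^v$. So (iii) gives $\gamma^j_t=\gamma^0_t$ and $\beta^j_t\equiv0\bmod u^k$. Together with (ii), this shows that $\gamma^j-\gamma^0$ and $\beta^j$ satisfy the hypotheses of Lemma \ref{lem:extend} with respect to the other curves. Let $\tilde\gamma^j,\tilde\beta^j\in A_\CC(Q)$ be their extensions, and put
$$\gamma=\gamma^0+\sum_j\tilde\gamma^j,\qquad\beta=\sum_j\tilde\beta^j.$$
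Along $C_j$, the pair $(\gamma,\beta)$ agrees with $(\gamma^j,\beta^j)$ to order $k$. By (i), the real and imaginary parts of $\gamma$ and $\beta$ form the required vector $g$. \eop

\subsection{A necessary and sufficient condition of copositivity}\label{sec:main}

Theorem \ref{thm:curves} and Lemma \ref{lem:strict} together give the main result.

\begin{theorem}\label{thm:main}
Every Puiseux polynomial in two variables that is nonnegative on $\R^2_{++}$ is a sum of squares of Puiseux polynomials. In particular, if $f\in\R[x_1,x_2]$ is nonnegative on $\R^2_+$, then $f(x_1^d,x_2^d)$ is a sum of squares of polynomials for some even $d$.
\end{theorem}

\pf After a power substitution and multiplication by a monomial, we may assume that $f$ is a nonzero polynomial. After division by a square, we may assume that it is squarefree. Its zeros in $\R^2_{++}$ are singular points of the curve $f=0$, so they are finite in number. By Lemma \ref{lem:basic}(3), we may assume that $P=\New(f)$ has dimension two. Put $Q=\frac12P$, and let $X$ be the compactification belonging to $P$.

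The zero set $Z$ of $f/\sigma_P$ in $X$ is finite and contains no vertex stratum, because on an edge stratum $f/\sigma_P$ is given by a nonzero Puiseux polynomial in one variable. By Lemma \ref{lem:strict} we may assume $Z\neq\emptyset$. Each point of $Z$ lies in the closure of a binomial curve $x^a=r$. For a point of an edge stratum $O_E$, we take $a$ parallel to $E$. Let $C_j=\{x^{a_j}=r_j\}$, $1\leq j\leq q$, be the distinct curves chosen in this way. For rational $\delta>0$ put
$$U_\delta=\prod_{j=1}^q\big((x^{a_j}/r_j)^\delta-1\big).$$
Then $\New(U_\delta)=\delta D$, where $D=\sum_j[0,a_j]$. For rational $\varepsilon>0$ put
$$P_\varepsilon=\{a:a+\varepsilon D\subset P\},\qquad Q_\varepsilon=\{a:a+\varepsilon D\subset Q\}.$$
These sets arise from $P$ and $Q$ by parallel shifts of the edges. For small $\varepsilon$ they are polygons with the same normal fan as $P$, and $P_\varepsilon=Q+Q_\varepsilon$.

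\medskip
\emph{Step 1: we set aside a small positive term.} Let $\xi\in Z$, and let $\{y=1\}$ be the curve chosen for $\xi$. In the coordinates $(y,z)$, the function $f/\sigma_P$ is continuous and semialgebraic near $\xi$, and has an isolated zero there. By the {\L}ojasiewicz inequality, there is an even $N>0$ such that $f/\sigma_P\geq c|y-1|^N$ near each $\xi\in Z$, with $c>0$.

Choose $\delta$ so that $N\delta$ is small in the above sense, and put
$$b=\eta\,U_\delta^N\sigma_{P_{N\delta}}\in A(P).$$
The function $b/\sigma_P$ is continuous on $X$, and it is $O(|y-1|^N)$ near each $\xi\in Z$. So $0\leq b\leq f/2$ for small $\eta>0$. Then $f-b$ has the same zeros and the same Newton polygon as $f$.

\medskip
\emph{Step 2: we subtract squares along the curves.} Theorem \ref{thm:curves}, applied to $f-b$, gives $g\in A(Q)^4$ such that $R=f-b-|g|^2$ vanishes to order $N+1$ along every $C_j$. A Puiseux polynomial in $y$ that vanishes at $1$ is divisible by $y^{1/d}-1$ when $d$ is a common denominator of its exponents. Applying this at each height, and to one curve after another, we find $\delta'$ such that $\delta/\delta'$ is a positive integer and $U_{\delta'}^{N+1}$ divides $R$ in $A$.

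Put $e=U_{\delta'}^N$ and $\varepsilon=N\delta'$. Then $e$ is a square, and
\begin{equation}\label{eq:first}
f=|g|^2+ef_1,\qquad f_1=b/e+R/e,
\end{equation}
where $b/e$ and $R/e$ belong to $A(P_\varepsilon)$.

We claim that $f_1/\sigma_{P_\varepsilon}>0$ on $Z$. The term $R/e$ vanishes on all the curves, so it contributes zero on their closures. The term
$$b/e=\eta\,(U_\delta/U_{\delta'})^N\sigma_{P_{N\delta}}$$
has nonnegative coefficients. Its Newton polygon $N(\delta-\delta')D+P_{N\delta}$ touches every edge of $P_\varepsilon$, because the two polygons have the same support value in the direction of each edge normal of $P$. So this term contributes a positive value on $\R^2_{++}$ and on every edge stratum. This proves the claim.

\medskip
\emph{Step 3: we make the remainder positive everywhere.} For $w\in A(Q_\varepsilon)^4$, equation \eqref{eq:first} gives
\begin{equation}\label{eq:second}
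f=|g+ew|^2+ef_2,\qquad f_2=f_1-2\langle g,w\rangle-e|w|^2.
\end{equation}
Here $ew\in A(Q)^4$, and hence $f_2\in A(P_\varepsilon)$. The functions
$$\hat f=\frac f{\sigma_Q^2},\qquad\hat g=\frac g{\sigma_Q},\qquad\hat e=\frac{e\,\sigma_{Q_\varepsilon}}{\sigma_Q},\qquad\hat f_1=\frac{f_1}{\sigma_Q\sigma_{Q_\varepsilon}}$$
are continuous on $X$, since $\sigma_Q^2\in A(P)$ and $\sigma_Q\sigma_{Q_\varepsilon}\in A(P_\varepsilon)$ are positive on $X$. They satisfy $\hat e\geq0$ and $\hat f=|\hat g|^2+\hat e\hat f_1$. For $\xi\in X$ and $v\in\R^4$, put
$$\Phi(\xi,v)=\hat f_1(\xi)-2\langle\hat g(\xi),v\rangle-\hat e(\xi)|v|^2.$$
For each $\xi$ there is a $v$ with $\Phi(\xi,v)>0$:
\begin{itemize}
\item if $\xi\in Z$, take $v=0$, by Step 2;
\item if $\xi\notin Z$ and $\hat e(\xi)>0$, take $v=-\hat g(\xi)/\hat e(\xi)$, which gives $\Phi=\hat f(\xi)/\hat e(\xi)$;
\item if $\xi\notin Z$ and $\hat e(\xi)=0$, then $|\hat g(\xi)|^2=\hat f(\xi)>0$, and a large multiple of $-\hat g(\xi)$ will do.
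\end{itemize}
The same $v$ works in a neighbourhood of $\xi$, and $\Phi$ is concave in $v$. A partition of unity therefore gives a continuous map $v:X\to\R^4$ with $\Phi(\xi,v(\xi))>0$ on $X$. By Lemma \ref{lem:dense} and compactness, we may take $v=w/\sigma_{Q_\varepsilon}$ with $w\in A(Q_\varepsilon)^4$.

For this $w$ we have $\Phi(\cdot,v)=f_2/(\sigma_Q\sigma_{Q_\varepsilon})$, so $f_2\in A(P_\varepsilon)$ is positive on $X$. By Lemma \ref{lem:strict}, $f_2\in\Sigma$. Since $e$ is a square, \eqref{eq:second} shows that $f\in\Sigma$. The statement on polynomials follows from Lemma \ref{lem:basic}(2). \eop

\begin{theorem}\label{thm:tensor}
Let $\T$ be a real $m$th order $3$-dimensional symmetric tensor. Then $\T$ is copositive if and only if there are an even $d>0$ and real forms $g_1,\dots,g_r$ of degree $md/2$ such that
$$\sum_{i_1,\dots,i_m=1}^3t_{i_1\cdots i_m}x_{i_1}^d\cdots x_{i_m}^d=g_1(x)^2+\cdots+g_r(x)^2.$$
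\end{theorem}

\pf Sufficiency holds because every point of $\R^3_+$ has the form $x^{[d]}$. For necessity, apply Theorem \ref{thm:main} to the polynomial obtained from $\T x^m$ by setting $x_3=1$. The polynomials that are squared have degree at most $md/2$, and we homogenize them to that degree. \eop

\subsection{Tensors of higher dimension}

The Horn form shows that the criterion fails in five variables. For every order greater than two it already fails in four.

\begin{lemma}\label{lem:four}
Let $H(a,b,c)=a^2b+b^2c+c^2a-3abc$. The cubic form
$$f(x)=H(x_1,\ x_2+x_4,\ x_3+2x_4)$$
is copositive and has no power certificate.
\end{lemma}

\pf Copositivity follows from the arithmetic-geometric inequality. Put
$$l_1=x_1-x_2-x_4,\qquad l_2=x_1-x_3-2x_4.$$
Since $H$ and its gradient vanish at $(1,1,1)$, there are linear forms $\alpha_0,\beta_0,\gamma_0$ with
\begin{equation}\label{eq:lin}
f=\alpha_0l_1^2+2\beta_0l_1l_2+\gamma_0l_2^2.
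\end{equation}
Suppose that $f(x^{[d]})=\sum g_i^2$ with $d$ even. The $g_i$ are then forms of degree $3d/2$.

Let $L_j=l_j(x^{[d]})$, and let $Y\subset\mathbb{P}^3(\CC)$ be the curve $L_1=L_2=0$. All $2\times2$ minors of
$$\begin{pmatrix}1&-1&0&-1\\1&0&-1&-2\end{pmatrix}$$
are nonzero. So at a point of $Y$ at most one coordinate vanishes, and the Jacobian of $(L_1,L_2)$ has rank two. Thus $Y$ is a smooth complete intersection. Such a curve is irreducible, and its homogeneous ideal is $(L_1,L_2)$.

Every $g_i$ vanishes at the infinitely many real points of $Y$ with $x^{[d]}=(1,1-t,1-2t,t)$, $0<t<\frac12$. Hence $g_i=A_iL_1+B_iL_2$ with real forms $A_i,B_i$ of degree $d/2$. It follows that
$$f(x^{[d]})=\alpha L_1^2+2\beta L_1L_2+\gamma L_2^2,$$
where $\alpha,\beta,\gamma$ are forms of degree $d$, and the matrix $G(x)=\left(\begin{smallmatrix}\alpha&\beta\\\beta&\gamma\end{smallmatrix}\right)$ is positive semi-definite for all real $x$.

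Compare this with \eqref{eq:lin}. As $L_1$ and $L_2$ are coprime of degree $d$, there are constants $c,c'$ with
$$\alpha-\alpha_0(x^{[d]})=cL_2,\qquad\gamma-\gamma_0(x^{[d]})=c'L_1,\qquad2\beta-2\beta_0(x^{[d]})=-cL_1-c'L_2.$$
So $G(x)=\sum_jx_j^dG_j$ with constant matrices $G_j$. Evaluation at the unit vectors shows that each $G_j$ is positive semi-definite. Undoing the substitution and setting $x_4=0$, we obtain
$$H(x_1,x_2,x_3)=x_1q_1+x_2q_2+x_3q_3,$$
where the $q_j$ are positive semi-definite quadratic forms vanishing at $(1,1,1)$.

This is impossible, by the term inspection of Choi-Lam \cite{CL}. Since $H$ has no term $x_j^3$, the form $q_j$ does not involve $x_j$. Comparing the coefficients of $x_1x_2^2$ and $x_1x_3^2$, we then find $q_1=x_3^2$, which does not vanish at $(1,1,1)$. \eop

\begin{theorem}\label{thm:class}
Let $m\geq2$. Every copositive $m$th order $n$-dimensional symmetric tensor has a power certificate if and only if $n\leq3$ or $(m,n)=(2,4)$.
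\end{theorem}

\pf Adding or deleting variables that do not occur in a form does not affect the existence of a power certificate. So sufficiency follows from Theorems \ref{thm:tensor} and \ref{thm:11}.

For $m=2$ and $n\geq5$, the Horn form is a counterexample. For $m\geq3$ and $n\geq4$, take $x_1^{m-3}f$ with $f$ as in Lemma \ref{lem:four}. Since $x_1^{m-3}$ is the square of a unit of $A$, Lemma \ref{lem:basic}(2) shows that a power certificate for this form would give one for $f$. \eop

\subsection{Applications to minimization and ternary inequalities}

For a 3-dimensional symmetric tensor $\T$ of order $m\geq2$, the number
$$\lambda(\T)=\min\{\T x^m:x\geq0,\ x_1^m+x_2^m+x_3^m=1\}$$
is its smallest Pareto H-eigenvalue \cite{SQ}. For even $d$, let $\lambda_d(\T)$ be the supremum of all $\lambda$ for which
$$\T(x^{[d]})^m-\lambda(x_1^{md}+x_2^{md}+x_3^{md})$$
is a sum of squares. This is the value of a semidefinite program with one matrix of size $\binom{md/2+2}{2}$, and $\lambda_d(\T)\leq\lambda(\T)$.

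\begin{corollary}\label{cor:opt}
\begin{itemize}
\item[(1)] For each $3$-dimensional symmetric tensor $\T$ there is an even $d_0$ such that $\lambda_d(\T)=\lambda(\T)$ for all positive multiples $d$ of $d_0$. In particular, $\T$ is strictly copositive if and only if $\lambda_d(\T)>0$ for some even $d$.
\item[(2)] Let $p\in\R[x_1,x_2]$ be bounded below on $\R^2_+$. Whether or not its infimum is attained, there is an even $d_0$ such that, for all positive multiples $d$ of $d_0$,
$$\inf_{\R^2_+}p=\max\{\lambda:p(x_1^d,x_2^d)-\lambda\text{ is a sum of squares}\}.$$
\end{itemize}
\end{corollary}

\pf Apply Theorem \ref{thm:tensor} to the form $\T x^m-\lambda(\T)\sum x_i^m$, and Theorem \ref{thm:main} to $p-\inf_{\R^2_+}p$. A certificate with exponent $d_0$ gives one for every multiple of $d_0$. \eop

We give two examples of certificates. One of the ternary quartic inequalities of \cite{SL} has a certificate with $d=2$, because
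$$\Big(\sum_ix_i\Big)^4-8\sum_{i\neq j}x_i^3x_j=\Big(\sum_ix_i^2-2\sum_{i<j}x_ix_j\Big)^2+8x_1x_2x_3\sum_ix_i.$$
For Schur's cubic $s(x)=\sum_{\rm cyc}x_1(x_1-x_2)(x_1-x_3)$ the exponent $2$ fails, since $s(x^{[2]})$ is Robinson's form. The exponent $4$ works, as one sees by replacing $x$ with $x^{[2]}$ in the elementary identity
$$s(x^{[2]})=s(x)^2+2\sum_{\rm cyc}x_1x_2(x_1-x_2)^2(x_1+x_2-x_3)^2.$$

One might hope that an odd exponent would certify nonnegativity on the whole plane in the same way. This is false. In the proof of Theorem \ref{thm:curves}, the positive square root of $f$ can be used at every crossing of the curves where $f>0$. On the whole plane, the signs of the square roots can be incompatible.

\begin{theorem}\label{thm:odd}
The polynomial
$$f(x,y)=1-(1-x^2)(1-y^2)+x^2(1-x^2)^2(1-y^2)^2$$
is nonnegative on $\R^2$, but $f(x^d,y^d)$ is not a sum of squares of polynomials for any odd $d$. The same holds for the ternary form obtained by homogenizing $f$.
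\end{theorem}

\pf Let $s=(1-x^2)(1-y^2)$. If $|x|\leq1$, then $f\geq1-s\geq0$. If $|x|\geq1$, then $f\geq1-s+s^2>0$.

Suppose that $f(x^d,y^d)=\sum g_i^2$ with $d$ odd. The left side equals $1$ on the lines $x=1$, $y=1$ and $y=-1$. So each $g_i$ is bounded, and hence constant, on each of these lines. Their union is connected, and therefore $g_i(0,1)=g_i(0,-1)$. On the other hand, $f(0,y^d)=y^{2d}$ forces $g_i(0,y)=c_iy^d$ with $\sum c_i^2=1$. Since $d$ is odd, we get $c_i=-c_i$ for all $i$, a contradiction. A representation of the homogenized form would restrict to one of $f$. \eop

\section{Conclusions}

In dimension 3, copositivity of a symmetric tensor of any order is equivalent to a sum of squares identity after an even power substitution, with no multiplier and no condition on the zeros. For $m\geq2$ and $n\geq4$, the same equivalence holds for all tensors only in Diananda's case of $4\times4$ matrices. The criterion asserts the existence of an identity; it is not a closed list of inequalities in the entries. The exponent depends on the tensor, and it remains to estimate it in terms of the entries.

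\end{document}
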